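# The Price of Locality at Low Noise: Optimal Local Rates for Regression with ℓ₁-Private Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local protocols for regression with public features, when the transcript must be (ε, δ)-differentially private for label vectors at ℓ₁ distance at most one. Under this neighboring relation, Zou, Dalirrooyfard, Liu and Upadhyay obtained privacy penalties of $\tilde O(d/(n\varepsilon^2))$ locally and $\tilde O(d^2/(n^2\varepsilon^2))$ centrally. We determine how far the local bound can be improved. Let $\varepsilon\le1$, $\delta\le(\varepsilon/n)^3$ and $L=\ln(1/\delta)$, and consider the Gaussian linear model with known noise level σ. For sub-Gaussian features and $n\ge Cd$, with high probability over the features, the local minimax risk is, up to constant factors,
$$\frac{\sigma^2d}{n}+\frac{d}{n\varepsilon^2}\min\Big\{1,\ \sigma L+\frac{dL^2}{n\varepsilon^2}\Big\}.$$
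An efficient one-round protocol attains this rate. The lower bound holds for fully interactive protocols and every full-rank design. Thus the local penalty decays as $\tilde O(1/n^2)$ when $\sigma=O(d/n)$ and δ is inverse polynomial, whereas under pure privacy it is of order $1/n$ even for noiseless labels. The lower bound comes from a contraction inequality with sharp dependence on δ, proved through a converse to advanced composition.

## 1 Introduction

Label differential privacy protects the responses in a dataset and treats the features as public. In the *central* model a trusted curator sees the labels. In the *local* model each user sees only their own label, and all communication is public. Zou, Dalirrooyfard, Liu and Upadhyay [17] call the resulting loss of accuracy the *price of locality*.

For regression, they declare label vectors $y,y'\in\mathbb R^n$ to be neighbors when $\|y-y'\|_1\le1$. Their local algorithm adds noise to each label and has a privacy penalty of order $1/n$. Their central Matrix Mechanism has a penalty of order $1/n^2$, up to logarithms. They interpret the difference as a limitation of local randomizers, but prove no local lower bound for regression. For classification they do prove one, and it shows that a small δ does not help. This leaves a question:

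*Is the $1/n$ penalty for regression forced by locality?*

Under pure privacy it is. Under approximate privacy the answer depends on the observation noise, and at low noise one round of local messages achieves a $\tilde O(1/n^2)$ penalty. We find the optimal rate at every noise level.

### 1.1 Notations and Problem Definition

**Notations.** Throughout the paper,
$$n\ge10,\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le(\varepsilon/n)^3,\qquad L=\ln(1/\delta),\tag{1}$$
with $L=\infty$ when $\delta=0$. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated. We write $\|v\|_n=\|v\|_2/\sqrt n$. The public matrix $X\in\mathbb R^{n\times d}$ has rank $d$ and rows $x_i^\top$. We put $X^\dagger=(X^\top X)^{-1}X^\top$ and $\Pi=XX^\dagger$.

In a local protocol, user $i$ holds $y_i$. A message may depend on the speaker's label and private coins, on $X$, on public coins, and on all earlier messages. Users may speak repeatedly. When messages are discrete or have densities, grouping them by speaker gives the following product form, which we take as the definition.

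**Definition 1 (Private local protocol).** A *local protocol* produces a transcript τ whose density, with respect to a fixed σ-finite measure, is $\prod_{i=1}^np_i(\tau\mid y_i)$. It is *(ε, δ)-private* if, for every event $E$,
$$\Pr_y[\tau\in E]\le e^\varepsilon\Pr_{y'}[\tau\in E]+\delta\qquad\text{whenever }\|y-y'\|_1\le1.$$

The transcript is therefore held to the same requirement as the output of the central regression mechanisms of [17]. Their local regression algorithm meets it. This differs from conventional local DP, which protects an arbitrary change of a single record (see Appendix C).

**Task: Private Linear Regression.** The labels are $y=X\theta+\zeta$, where $\theta\in\mathbb R^d$ is unknown, $\zeta\sim N(0,\sigma^2I_n)$, and $\sigma\ge0$ is known to the analyst. The risk of an estimator computed from the transcript is
$$R(\hat\theta)=\sup_{\theta\in\mathbb R^d}\mathbb E\,\|X(\hat\theta-\theta)\|_n^2 .$$
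Define
$$\mathfrak R=\frac{\sigma^2d}{n}+\frac{d}{n\varepsilon^2}\min\Big\{1,\ \sigma L+\frac{dL^2}{n\varepsilon^2}\Big\},\tag{2}$$
where the minimum is 1 if $\delta=0$.

**Definition 2 (Spread design).** For $\eta\in(0,1)$, the matrix $X$ is *η-spread* if $\|v_S\|_2\le\|v\|_2/16$ for every $v$ in its column space and every set $S$ of at most $\eta n$ coordinates.

### 1.2 Our Contribution

Table 1: Privacy penalties for sub-Gaussian designs. The risk is of order $\sigma^2d/n$ plus the entry. The last three rows assume $n\ge dL^2/\varepsilon^2$. Exponentially small terms in [17] are omitted.

| Privacy model | Noise level | Privacy penalty | Ref |
|---|---|---|---|
| Local (ε, δ) | any | $O(dL/(n\varepsilon^2))$ | [17, Thm 50] |
| Central (ε, δ) | any | $O(d^2L\log n/(n^2\varepsilon^2))$ | [17, Thm 53] |
| Local (ε, 0) | any | $\Theta(d/(n\varepsilon^2))$ | **Cor 5** |
| Local (ε, δ) | $\sigma\ge1/L$ | $\Theta(d/(n\varepsilon^2))$ | **Cor 5** |
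| Local (ε, δ) | $dL/(n\varepsilon^2)\le\sigma\le1/L$ | $\Theta(\sigma dL/(n\varepsilon^2))$ | **Cor 5** |
| Local (ε, δ) | $\sigma\le dL/(n\varepsilon^2)$ | $\Theta(d^2L^2/(n^2\varepsilon^4))$ | **Cor 5** |

#### 1.2.1 On Optimal Rates for Local Regression

**Theorem 3 (Upper bound).** *Assume (1). There is a one-round (ε, δ)-private local protocol in which each user sends $O(\log n)$ real numbers, using a randomizer that does not depend on $X$ or σ. If $X$ is η-spread, an analyst who knows σ and η can compute, in $O(nd^2+nd\log n)$ operations, an estimator with $R(\hat\theta)\le C_\eta\mathfrak R$.*

**Theorem 4 (Lower bound).** *Assume (1). For every $X$ of rank $d$, every (ε, δ)-private local protocol and every estimator, $R(\hat\theta)\ge c\,\mathfrak R$.*

Together with Lemma 13, these theorems settle the local rate for the feature distributions of [17].

**Corollary 5.** *Assume (1). Let the rows of $X$ be i.i.d. and centered with covariance $\Sigma\succ0$, and let $\|\Sigma^{-1/2}x_i\|_{\psi_2}\le K$. If $n\ge C_Kd$, then with probability at least $1-4e^{-c_Kn}$ over $X$, the local minimax risk given $X$ is $\Theta_K(\mathfrak R)$. The same holds for the loss $(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta)$.*

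The constants do not depend on the condition number of Σ. The corollary has three consequences.

- For constant ε, inverse polynomial δ and $\sigma\le dL/n$, the local penalty is $O(d^2\log^2n/n^2)$. This is the order of the bound proved in [17] for the central Matrix Mechanism.
- Pure and approximate privacy are polynomially separated. With $\sigma=0$, reaching risk $\alpha^2$ for small α takes $n\asymp d/(\varepsilon^2\alpha^2)$ users under pure privacy, and $n\asymp dL/(\varepsilon^2\alpha)$ users under approximate privacy when $\alpha\le1/L$.
- For $\sigma\ge1/L$, adding Laplace noise to each label is optimal. In this regime our lower bound confirms the interpretation of [17].

#### 1.2.2 On Contraction and General Classes

Our main tool concerns arbitrary mean vectors. Let $P_\mu$ be the law of the transcript when $y\sim N(\mu,\sigma^2I_n)$. For $t\in\mathbb R^n$ define
$$\Psi_\sigma(t)=\varepsilon^2\sum_{i:\,t_i\ne0}\Big(t_i^2+\frac1L\cdot\frac{t_i^2}{\sigma+|t_i|}\Big).$$

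**Theorem 6 (Contraction).** *Assume (1). For every (ε, δ)-private local protocol, every $\sigma\ge0$, all $\mu,t\in\mathbb R^n$ with $\|t\|_\infty\le1/\varepsilon$, and every event $E$,*
$$P_\mu(E)\le\tfrac12+e^{C(1+\Psi_\sigma(t))}P_{\mu+t}(E).$$

The second summand of $\Psi_\sigma$ is the extra information that approximate privacy permits. It can be used outside linear models as well.

**Theorem 7 (Finite classes).** *Assume (1).*

*(a) Let $\delta>0$ and $k\ge1$, and let $\mathcal F\subset[0,1]^n$ be nonempty with $|\mathcal F|\le e^k$. From the transcript of Theorem 3 one can select $\hat f\in\mathcal F$ such that, for every $y\in[0,1]^n$,*
$$\frac1n\mathbb E\|\hat f-y\|_1\le\frac{48}n\min_{f\in\mathcal F}\|f-y\|_1+\frac{CkL}{n\varepsilon^2}.$$

*(b) Let $k\ge C$. If $\delta>0$ and $n\ge kL^2/\varepsilon^2$, there is such a class on which every (ε, δ)-private local protocol has $\max_{y\in\mathcal F}\frac1n\mathbb E\|\hat f-y\|_1\ge ckL/(n\varepsilon^2)$. If $\delta=0$ and $n\ge k/\varepsilon^2$, the same holds with the lower bound $c\sqrt{k/(n\varepsilon^2)}$.*

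### 1.3 Technical overview

**A Square-Root Embedding of the Label (Theorem 3).** Gaussian noise is calibrated to ℓ₂ sensitivity, while neighbors are defined in ℓ₁. We encode a label by a curve $T$ with $\|T(y)-T(y')\|_2^2\le8|y-y'|$. Neighboring label vectors then have encodings at constant ℓ₂ distance, although each small shift $t$ is magnified to about $\sqrt{|t|}$. The curve records the phase of the label at each dyadic scale. The analyst works from coarse to fine scales, with one least squares step per scale.

**A Converse to Advanced Composition (Theorem 6).** If each label moves by a small amount $t$, any $1/t$ users may move together without leaving the neighborhood. Advanced composition allows each of them a squared privacy loss of about $\varepsilon^2t/L$. We show that no protocol can exceed this on average, apart from an additive $O(\varepsilon^2)$ in total. The proof groups users into cells and bounds the factorial moments of the number of cells with a large loss. It needs no independence between losses, so it applies under full interaction.

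**Accounting for Observation Noise (Theorems 4 and 6).** A Gaussian shift by $t\ll\sigma$ is $O(t/\sigma)$ times the difference of two laws, each obtained by moving the label by $O(\sigma)$. The squared loss is then about $(t/\sigma)^2\cdot\varepsilon^2\sigma/L$, which gives the middle regime. A volume argument turns the contraction into a lower bound for every design.

## 2 Conclusion and Limitations

Under the ℓ₁ neighboring relation, the optimal local rate depends on both the noise level and δ. For spread designs, interaction improves it by at most a constant factor.

Our lower bounds use neighbors that differ slightly in many labels. They do not apply if only changes to a single label must be protected. Our protocol satisfies Definition 1, but not the stronger requirement that privacy loss shrink linearly with distance below one. We have not optimized the exponent in (1), and we do not address the central minimax rate. The central lower bound of [17, Thm 5] concerns worst-case label vectors and does not conflict with our results.

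## A Preliminaries

**Fact 8 (Privacy tools [7]).** Adding $\mathrm{Lap}(\Delta_1/\varepsilon)$ to each coordinate of a map with ℓ₁ sensitivity $\Delta_1$ is (ε, 0)-private. For $\varepsilon<1$, adding Gaussian noise of variance $2\Delta_2^2\ln(1.25/\delta)/\varepsilon^2$ to each coordinate of a map with ℓ₂ sensitivity $\Delta_2$ is (ε, δ)-private. Parameters add under composition. Inputs joined by $k$ neighboring steps satisfy the privacy inequality with parameters $k\varepsilon$ and $\delta(e^{k\varepsilon}-1)/(e^\varepsilon-1)$.

**Fact 9 (Šidák [13]).** Every centered Gaussian vector $g$ satisfies $\Pr[\|g\|_\infty\le u]\ge\prod_i\Pr[|g_i|\le u]$.

**Fact 10 ([15, Thm 4.6.1]).** Let an $m\times d$ matrix have independent, centered, isotropic rows with sub-Gaussian norm at most $K$. With probability at least $1-2e^{-u^2}$, all its singular values are within $CK^2(\sqrt d+u)$ of $\sqrt m$.

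**Fact 11 (Gilbert–Varshamov).** There are at least $e^{n/8}$ vectors in $\{0,1\}^n$ with pairwise Hamming distance at least $n/4$.

We write $W_\infty(A,B)\le w$ if the laws $A,B$ on ℝ have a coupling whose coordinates differ by at most $w$ almost surely.

## B Auxiliary Results

**Lemma 12.** *Let $q\ge2$, and let $z\in\mathbb R^n$ have independent symmetric entries with $L^q$ norm at most $b$. Then $(\mathbb E\|\Pi z\|_n^q)^{1/q}\le C_qb\sqrt{d/n}$.*

*Proof.* For a unit vector $u$, Khintchine's inequality, applied conditionally on the $|z_i|$, gives
$$\|\langle u,z\rangle\|_{L^q}^2\le C_q\Big\|\sum_iu_i^2z_i^2\Big\|_{L^{q/2}}\le C_qb^2.$$
Sum over an orthonormal basis of the column space, using the triangle inequality in $L^{q/2}$. □

**Lemma 13.** *Under the assumptions of Corollary 5, with probability at least $1-4e^{-c_Kn}$, the matrix $X$ is $\eta_K$-spread and $\Sigma/2\preceq X^\top X/n\preceq2\Sigma$.*

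*Proof.* The matrix $\tilde X=X\Sigma^{-1/2}$ has the same column space as $X$. Take $u=c\sqrt n/K^2$ with $c$ small. Choose $\eta_K$ so that $m=\lfloor\eta_Kn\rfloor$ satisfies $\sqrt m\le\sqrt n/64$ and $\binom nm\le e^{u^2/2}$.

Apply Fact 10 to $\tilde X$ and to each of its $m$-row submatrices. For $n\ge C_Kd$, except with probability $4e^{-u^2/2}$, the singular values of $\tilde X$ lie in $[\sqrt{n/2},\sqrt{2n}]$ and each submatrix has norm at most $\sqrt n/32$. Both claims follow. □

**Lemma 14 (Splitting a Gaussian shift).** *Let $A=N(m,\sigma^2)$ and $0<|t|\le\sigma$. There are laws $B^+,B^-$ with $W_\infty(A,B^\pm)\le3\sigma$ and*
$$N(m+t,\sigma^2)-A=\frac{30|t|}{\sigma}(B^+-B^-).$$

*Proof.* Rescale so that $m=0$ and $\sigma=1$. Let φ and Φ be the standard normal density and distribution function. Put
$$b^-(x)=\tfrac12\big(\varphi(x-2)+\varphi(x+2)\big)=e^{-2}\cosh(2x)\varphi(x).$$
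By the mean value theorem,
$$|\varphi(x-t)-\varphi(x)|\le|t|(1+|x|)e^{|x|}\varphi(x)\le|t|e^{2|x|}\varphi(x)\le15|t|\,b^-(x).$$
Hence $b^+=b^-+(\varphi(\cdot-t)-\varphi)/(30|t|)$ is a probability density between $b^-/2$ and $3b^-/2$.

Let $H$ be the distribution function of either $b^+$ or $b^-$, and put $z=x+2$. Then
$$H(x)\le\tfrac32\Phi(z),\qquad 1-H(x)\ge\tfrac12(1-\Phi(z)).$$
By log-concavity, $\Phi(z+1)/\Phi(z)\ge2\Phi(1)>3/2$ for $z\le0$. Likewise $(1-\Phi(z+1))/(1-\Phi(z))\le2\Phi(-1)<1/2$ for $z\ge0$. In both cases $H(x)\le\Phi(x+3)$. Symmetrically, $H(x)\ge\Phi(x-3)$. The quantile coupling therefore moves each point by at most 3. □

## C Related Works

**Conventional local privacy.** When an arbitrary change of one record is protected, Bun, Nelson and Stemmer [3] show that a small δ gives no advantage to non-interactive protocols. In that model Joseph et al. [9] estimate a Gaussian mean with error $O(\sigma/(\varepsilon\sqrt n))$, and Wang and Xu [16] study regression with private responses. Conventional local DP does not imply Definition 1. For example, randomized response on the side of a fixed threshold can reveal an arbitrarily small shift of all the labels. We are not aware of an earlier local regression protocol that improves on additive Laplace noise under Definition 1.

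**Metric privacy and encodings.** Privacy with respect to a metric goes back to [4]. Imola et al. [8] study earth mover's distance between users' datasets, including a version that, like Definition 1, protects all changes below a threshold equally. Our curve is a Weierstrass-type embedding of the metric $\sqrt{|y-y'|}$, a classical idea in metric geometry [1]. Decoding periodic measurements at successive scales appears in phase estimation [12] and in local privacy [9]. Modulated features with Gaussian noise are used in [14]. Here the scales are weighted so that they share one ℓ₁ privacy budget.

**Lower bounds.** Theorem 6 follows the contraction approach of Duchi, Jordan and Wainwright [5], which [17, Thm 45] adapts to binary labels. The product form of an interactive transcript comes from communication complexity and is used in [2, 6, 10]. Kairouz et al. [11] show that advanced composition is tight for worst-case mechanisms. Lemma 16 gives a converse for every local protocol.

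## D Hardness of Regression in the Local Model

### D.1 Contraction by Approximate Differential Privacy

In this subsection we assume $\delta>0$. A pure protocol is (ε, δ)-private for every $\delta>0$, so the pure case of Theorem 6 follows by letting $\delta\to0$. Put $\beta=8\delta/\varepsilon$. By (1),
$$\beta\le8\varepsilon^2/n^3,\qquad\beta\le\delta^{2/3}\le e^{-L/2},\qquad L\ge6.$$

Give user $i$ two label laws $A_i,B_i$ with $W_\infty(A_i,B_i)\le w_i$. Let $P$ be the transcript law for independent labels $y_i\sim A_i$. Let $P_S$ be the law when the users in $S$ switch to $B_i$. Write $p_i(\tau\mid A)=\int p_i(\tau\mid y)\,dA(y)$ and
$$\ell_i=\ln\frac{p_i(\tau\mid B_i)}{p_i(\tau\mid A_i)},\qquad\ell_S=\sum_{i\in S}\ell_i,\qquad w(S)=\sum_{i\in S}w_i.$$
On a set Ω of $P$-probability one, all denominators are positive and finite and all numerators are finite. Events defined through the $\ell_i$ are subsets of Ω, and expectations are under $P$. The product form gives $P_S(G)=\mathbb E[e^{\ell_S}1_G]$ for $G\subseteq\Omega$.

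**Lemma 15.** *Suppose $w(S)\le k$ for a positive integer $k$ with $k\varepsilon\le2$. Then:*

*(a) $P(|\ell_S|>2k\varepsilon)\le\beta$.*

*(b) $|\mathbb E[(e^{\ell_S}-1)1_G]|\le8P(G^c)+\beta$ for every $G\subseteq\Omega$.*

*Proof.* By coupling the labels and using Fact 8, the laws $P$ and $P_S$ satisfy the privacy inequality in both directions, with parameters $k\varepsilon$ and $\delta_k=\delta(e^{k\varepsilon}-1)/\varepsilon\le\beta$.

For $E=\{\ell_S>2k\varepsilon\}$ we get $e^{2k\varepsilon}P(E)\le e^{k\varepsilon}P(E)+\delta_k$, so $P(E)\le e^{-k\varepsilon}\delta/\varepsilon$. For $E=\{\ell_S<-2k\varepsilon\}$ we get $P(E)\le e^{-k\varepsilon}P(E)+\delta_k$, so $P(E)\le e^{k\varepsilon}\delta/\varepsilon$. Since $2\cosh2<8$, part (a) follows.

The expectation in (b) equals $P(G^c)-P_S(G^c)$, and $P_S(G^c)\le e^2P(G^c)+\beta$. □

**Lemma 16 (Converse to composition).** *If $U\subseteq[n]$ and $w_i\le1$ for all $i\in U$, then*
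$$\sum_{i\in U}\mathbb E\min\{\ell_i^2,4\varepsilon^2\}\le C\varepsilon^2\Big(1+\sum_{i\in U}w_i^2+\frac{w(U)}L\Big).\tag{3}$$

*Proof.* **Step 1: forming cells.** Make each user in $U$ with $w_i\ge1/L$ a cell. Group the others greedily into cells of weight in $[1/L,2/L]$, with at most one lighter cell left over. Every cell $Q$ has $w(Q)\le1$. If there are $N$ cells, then
$$N\le1+Lw(U),\qquad\sum_Qw(Q)^2\le\sum_{i\in U}w_i^2+\frac{2w(U)}L.\tag{4}$$

**Step 2: counting cells with large loss.** For an integer $s\ge1$, let $N_s$ count the cells with
$$\ell_Q>\max\{4\varepsilon w(Q),\,2\varepsilon/s\}.$$
Fix any $s$ cells. We choose a set $S$, depending only on their weights, such that $w(S)\le1$ and $\ell_S>2\varepsilon$ whenever all $s$ cells are counted.

- If their total weight is at most 1, take their union.
- Otherwise take a subfamily whose union has weight in $[1/2,1]$. Either one cell has such a weight, or we add cells until the weight first reaches $1/2$.

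By Lemma 15(a), all $s$ cells are counted with probability at most β. Therefore $\mathbb E\binom{N_s}s\le\binom Ns\beta$.

Since $(m/s)^s\le\binom ms\le(em/s)^s$ for $m\ge s$, we obtain $\mathbb E[N_s^s1\{N_s\ge s\}]\le(eN)^s\beta$. Jensen's inequality then gives
$$\mathbb EN_s\le s+eNe^{-L/(2s)}.$$

**Step 3: summing over cells.** For $a>0$, telescoping gives
$$\min\{a^2,4\varepsilon^2\}\le\sum_{s\ge2}\Big(\frac{4\varepsilon^2}{(s-1)^2}-\frac{4\varepsilon^2}{s^2}\Big)1\{a>2\varepsilon/s\}\le32\varepsilon^2\sum_{s\ge2}\frac{1\{a>2\varepsilon/s\}}{s^3}.$$
So the cells with $\ell_Q>4\varepsilon w(Q)$ contribute to $\sum_Q\mathbb E\min\{\ell_Q^2,4\varepsilon^2\}$ at most
$$C\varepsilon^2\sum_{s\ge2}s^{-3}\big(s+Ne^{-L/(2s)}\big)\le C\varepsilon^2(1+N/L^2).$$
Here we used $e^{-L/(2s)}\le C\min\{1,(s/L)^3\}$. The same argument applies to $-\ell_Q$. The remaining cells contribute at most $16\varepsilon^2\sum_Qw(Q)^2$. By (4), the sum $\sum_Q\mathbb E\min\{\ell_Q^2,4\varepsilon^2\}$ obeys the bound in (3).

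**Step 4: returning to users.** Let $\chi(x)=e^x-1-x$, which is comparable to $x^2$ on $[-4,4]$. Let $G$ be the event that every user in $U$ and every cell has loss at most $2\varepsilon$ in absolute value. Then $P(G^c)\le2n\beta$. On $G$ the linear terms cancel, so
$$\sum_{i\in U}\chi(\ell_i)=\sum_Q\chi(\ell_Q)+\sum_{i\in U}(e^{\ell_i}-1)-\sum_Q(e^{\ell_Q}-1).$$
Multiply by $1_G$ and take expectations. Step 3 bounds the first sum on the right. By Lemma 15(b), the other two contribute at most $Cn^2\beta\le C\varepsilon^2$. Finally, $G^c$ contributes at most $4\varepsilon^2nP(G^c)\le C\varepsilon^2$ to the left side of (3). □

*Proof of Theorem 6.* We may assume $\sigma\le1/3$. Otherwise, let each user add $N(0,\sigma^2-1/9)$ to their label before running the protocol. This is again a private local protocol. At noise level $1/3$ it has the original transcript laws, and $\Psi_{1/3}\le2\Psi_\sigma$.

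Take $A_i=N(\mu_i,\sigma^2)$, $B_i=N(\mu_i+t_i,\sigma^2)$ and $w_i=|t_i|$. We construct events $G_i$ with $P(G_i^c)\le3\beta$, on which $|\ell_i|\le4$, such that
$$\sum_i\mathbb E[\ell_i^21_{G_i}]\le C(1+\Psi_\sigma(t)).\tag{5}$$
Users with $t_i=0$ have $\ell_i=0$. The others fall into three groups.

**Large shifts, $|t_i|>1$.** Put $k=\lceil|t_i|\rceil\le2|t_i|$, so that $k\varepsilon\le2$. Let $G_i=\{|\ell_i|\le2k\varepsilon\}$. Lemma 15(a) applies, and $\ell_i^2\le16\varepsilon^2t_i^2$ on $G_i$.

**Intermediate shifts, $\sigma<|t_i|\le1$.** Let $G_i=\{|\ell_i|\le2\varepsilon\}$. Apply Lemma 16 to this group, and use $|t_i|\le2t_i^2/(\sigma+|t_i|)$.

**Small shifts, $0<|t_i|\le\sigma$.** Let $B_i^\pm$ be the laws from Lemma 14, and let $\ell_i^\pm$ be their losses relative to $A_i$. Since $p_i(\tau\mid\cdot)$ is linear in the label law,
$$e^{\ell_i}-1=\frac{30|t_i|}\sigma\big(e^{\ell_i^+}-e^{\ell_i^-}\big).$$
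Let $G_i$ be the event that $|\ell_i|$, $|\ell_i^+|$ and $|\ell_i^-|$ are all at most $2\varepsilon$. On this event,
$$\ell_i^2\le C\frac{t_i^2}{\sigma^2}\big((\ell_i^+)^2+(\ell_i^-)^2\big).$$
For $u\in(0,1)$, let $U_u$ consist of the users in this group with $t_i^2/\sigma^2>u$. Apply Lemma 16 to $U_u$ with weights $3\sigma\le1$, and integrate over $u$. With sums taken over this group, we get
$$\sum_i\frac{t_i^2}{\sigma^2}\,\mathbb E\min\{(\ell_i^\pm)^2,4\varepsilon^2\}\le C\varepsilon^2\Big(1+\Big(\sigma^2+\frac\sigma L\Big)\sum_i\frac{t_i^2}{\sigma^2}\Big).$$
Since $1/\sigma\le2/(\sigma+|t_i|)$ in this group, (5) follows.

Now put $G=\bigcap_iG_i$ and $\ell=\sum_i\ell_i$. Then $P(G^c)\le3n\beta\le1/4$. The identity $-\ell_i=\chi(\ell_i)-(e^{\ell_i}-1)$, together with (5) and Lemma 15(b), gives
$$\mathbb E[-\ell\,1_G]\le C(1+\Psi_\sigma(t))+Cn^2\beta.$$
Also $\mathbb E[\ell_+1_G]\le\mathbb E[e^\ell1_G]\le1$. Hence $\mathbb E[(-\ell)_+1_G]\le M$, where $M=C(1+\Psi_\sigma(t))$.

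By Markov's inequality, $G'=G\cap\{\ell\ge-4M\}$ has $P(G')\ge1/2$. For every event $E$,
$$P_\mu(E)\le\tfrac12+P(E\cap G')\le\tfrac12+e^{4M}P_{\mu+t}(E).\qquad\square$$

### D.2 Minimax Lower Bound (Proof of Theorem 4)

*Proof.* The classical non-private minimax risk is $\sigma^2d/n$, so it suffices to obtain the second term of (2). We include any randomness of the estimator in the transcript. Let
$$\mathcal K=\{u\in\operatorname{col}(X):\ \|u\|_\infty\le2,\ \|u\|_2\le3\sqrt d\}.$$
For $g\sim N(0,\Pi)$, Fact 9 and Chebyshev's inequality give
$$\Pr[\|g\|_\infty\le2]\ge\prod_i(1-\Pi_{ii}/4)\ge e^{-d/2},$$
because $\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}=d$. The chi-square Chernoff bound gives $\Pr[\|g\|_2^2>9d]\le(9e^{-8})^{d/2}\le e^{-2d}$. Thus $\Pr[g\in\mathcal K]\ge e^{-d}$.

The density of $g$ on $\operatorname{col}(X)$ is at most 1, so $\operatorname{vol}_d(\mathcal K)\ge e^{-d}$. A $d$-dimensional ball of radius $r\sqrt d$ has volume at most $(5r)^d$. Hence a uniform $u\in\mathcal K$ falls in any fixed such ball with probability at most $(14r)^d$.

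Choose θ by $X\theta=au$, where $u$ is uniform in $\mathcal K$ and
$$a^2=\frac1{4\varepsilon^2}\min\Big\{1,\ \max\Big\{\sigma L,\frac{dL^2}{n\varepsilon^2}\Big\}\Big\}.$$
For $\delta=0$, take $a=1/(2\varepsilon)$. Then $\|au\|_\infty\le1/\varepsilon$. Since $\|u\|_1\le3\sqrt{nd}$,
$$\Psi_\sigma(au)\le9\varepsilon^2a^2d+\frac{\varepsilon^2}L\min\Big\{\frac{9a^2d}\sigma,\ 3a\sqrt{nd}\Big\}\le5d.$$

Let $E_u=\{\|X\hat\theta-au\|_2\le ar\sqrt d\}$. Apply Theorem 6 with $\mu=au$ and $t=-au$, and average over $u$:
$$\mathbb E_uP_{au}(E_u)\le\tfrac12+e^{6Cd}\,\mathbb E_uP_0(E_u)\le\tfrac12+(14re^{6C})^d.$$
For a small absolute constant $r$, this is at most $3/4$. Therefore $R(\hat\theta)\ge r^2a^2d/(4n)$, as required. □

## E An Efficient One-Round Algorithm (Proof of Theorem 3)

Let $h_j=2^{-j}$ and $\Gamma=64\ln(1.25/\delta)/\varepsilon^2\asymp L/\varepsilon^2$. Define
$$T_j(y)=\sqrt{h_j}\,\big(\cos(y/h_j),\ \sin(y/h_j)\big),\qquad T(y)=(T_j(y))_{0\le j\le\lceil\log_2n\rceil}.$$

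> **Algorithm E.1: Local Regression by Multiscale Encoding**
>
> **User $i$.** Send $Z_i=y_i+\mathrm{Lap}(2/\varepsilon)$. If $\delta>0$, also send $W_{ij}=T_j(y_i)+N(0,\Gamma I_2)$ for $0\le j\le\lceil\log_2n\rceil$. All noise variables are independent.
>
> **Analyst.**
> 1. Set $\theta_0=X^\dagger Z$. If $\delta=0$, output $\theta_0$.
> 2. Set $h_*=8\eta^{-1/2}(\sigma+\Gamma d/n)$. If $h_*L>1$, output $\theta_0$.
> 3. Let $J$ be the largest integer with $h_J\ge h_*$. For $j=0,\dots,J$, compute
> $$r_i=\sqrt{h_j}\,\Big\langle W_{ij},\ \big(-\sin(x_i^\top\theta_j/h_j),\ \cos(x_i^\top\theta_j/h_j)\big)\Big\rangle\quad(i\in[n]),$$
> and set $\theta_{j+1}=\theta_j+X^\dagger r$.
> 4. Output $\theta_{J+1}$.

In Step 3 we have $1/n\le h_*<1$. Hence $0\le J\le\log_2n$ and $h_*\le h_J<2h_*$. The analyst computes $X^\dagger$ once and performs $O(\log n)$ matrix-vector products, which gives the stated running time.

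*Proof.* **Privacy Analysis.** For scalars $y,y'$ at distance $t$,
$$\|T(y)-T(y')\|_2^2=\sum_j4h_j\sin^2\frac t{2h_j}\le\sum_{h_j\le t/2}4h_j+\sum_{h_j>t/2}\frac{t^2}{h_j}\le8t.\tag{6}$$
Summing over users shows that the concatenated encoding has ℓ₂ sensitivity at most $\sqrt8$. By Fact 8, $W$ is $(\varepsilon/2,\delta)$-private and $Z$ is $(\varepsilon/2,0)$-private. The transcript is therefore (ε, δ)-private.

**Utility Analysis.** Constants may now depend on η. The risk of $\theta_0$ is $(\sigma^2+8/\varepsilon^2)d/n$. If the algorithm outputs $\theta_0$, the minimum in (2) is at least a constant, and we are done.

Otherwise $\sigma L+dL^2/(n\varepsilon^2)\le h_*L\le1$. Put $a_j^2=(\sigma^2+\Gamma h_j)d/n$. Then $a_J^2\le C\mathfrak R$, so it suffices to bound the risk by $Ca_J^2$. Since $h_J\ge\sigma+\Gamma d/n$, we have $a_J\le h_J$. For $j\le J$ it follows that
$$a_j^2\le2^{J-j}a_J^2,\qquad a_j^2/h_j^2\le2^{j-J}.\tag{7}$$

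*One step.* Let $v_j=X(\theta-\theta_j)$ and $e_j=\|v_j\|_n$. The noise at scale $j$ is independent of $(\theta_j,y)$. Hence, with the sine applied entrywise,
$$v_{j+1}=v_j-\Pi\Big[h_j\sin\frac{v_j+\zeta}{h_j}\Big]-\sqrt{\Gamma h_j}\,\Pi g_j,\qquad g_j\sim N(0,I_n).$$
Define
$$\xi_j=\|\Pi[h_j\sin(\zeta/h_j)]\|_n+\sqrt{\Gamma h_j}\,\|\Pi g_j\|_n.$$
Lemma 12 gives $\|\xi_j\|_{L^{12}}\le Ca_j$. We always have
$$e_{j+1}\le e_j+h_j+\xi_j.\tag{8}$$

Put $\alpha=\sqrt\eta/4$. We claim that
$$e_j\le\alpha h_j\ \text{ and }\ \|\zeta\|_n\le\alpha h_j\quad\Longrightarrow\quad e_{j+1}\le e_j/4+\xi_j.\tag{9}$$
Write $v=v_j$ and $h=h_j$. Since $\Pi v=v$, we have $e_{j+1}\le\|D\|_n+\xi_j$, where
$$D_i=\int_0^{v_i}\Big(1-\cos\frac{\zeta_i+u}h\Big)du.$$
The set $S=\{i:|v_i|+|\zeta_i|>h/2\}$ has at most $16\alpha^2n=\eta n$ elements. We have $|D_i|\le|v_i|/8$ outside $S$, and $|D_i|\le2|v_i|$ on $S$. As $X$ is η-spread,
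$$\|D\|_2\le\|v\|_2/8+2\|v_S\|_2\le\|v\|_2/4.$$
This proves (9).

*Failure events.* Define
$$E_{-1}=\{e_0>\alpha\},\qquad E_j=\{\xi_j>\alpha h_j/4\}\cup\{\|\zeta\|_n>\alpha h_j\}\quad(0\le j\le J).$$
By (9) and induction, if none of $E_{-1},\dots,E_{j-1}$ occurs, then $e_j\le\alpha h_j$.

Since $\alpha h_j\ge2\sigma$, Gaussian concentration gives
$$\Pr[\|\zeta\|_n>\alpha h_j]\le\exp\big(-n\alpha^2h_j^2/(8\sigma^2)\big),$$
and this probability is zero if $\sigma=0$. Using $\sigma^2/n\le a_j^2$ here, and Markov's inequality for $\xi_j$, we obtain $\Pr[E_j]\le C(a_j/h_j)^{12}$.

We split $\mathbb Ee_{J+1}^2$ according to the first failure.

*No failure.* Iterating (9) gives $e_{J+1}\le h_J^2e_0+\sum_{j=0}^J4^{j-J}\xi_j$. We have $h_J^4\mathbb Ee_0^2\le a_J^2$, because $\Gamma\ge8/\varepsilon^2$ and $h_J\le1$. By (7), the sum has $L^2$ norm at most $Ca_J$. This case contributes at most $Ca_J^2$.

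*First failure $E_j$, with $j\ge0$.* By (8), $e_{J+1}\le3h_j+\sum_{k=j}^J\xi_k$. The right side has $L^4$ norm at most $Ch_j$, since $a_k\le h_k$. By Cauchy–Schwarz and (7), the contribution is at most
$$Ch_j^2(a_j/h_j)^6=Ca_j^2(a_j/h_j)^4\le C2^{j-J}a_J^2.$$
The sum over $j\le J$ is at most $Ca_J^2$.

*Failure $E_{-1}$.* Put $m^2=d/(n\varepsilon^2)$, so that $m^2\le\Gamma d/n\le h_J\le1$. As $\sigma\le1$, Lemma 12 gives $\|e_0\|_{L^8}\le Cm$, and so $\Pr[E_{-1}]\le Cm^8$. By (8), $e_{J+1}\le e_0+2+\sum_k\xi_k$, which has $L^4$ norm at most $C$. The contribution is at most $Cm^4\le C\Gamma h_Jd/n\le Ca_J^2$.

Altogether $\mathbb Ee_{J+1}^2\le Ca_J^2$, uniformly in θ. □

## F Regression over Finite Classes (Proof of Theorem 7)

*Proof.* **Upper bound.** Consider scalars $y,y'$ at distance $t\in[1/n,1]$. Some scale satisfies $t\le h_j<2t$. Since $\sin x\ge0.95x$ on $[0,1/2]$, that scale contributes at least $t/3$ to the sum in (6). Apply $T$ to vectors coordinate by coordinate, and put $\Delta(f)=\|T(f)-T(y)\|_2$. For $f,y\in[0,1]^n$ we obtain
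$$\tfrac13(\|f-y\|_1-1)\le\Delta(f)^2\le8\|f-y\|_1.\tag{10}$$

Write $W=T(y)+\sqrt\Gamma g$ with $g$ standard Gaussian. Let $\hat f$ minimize $\|W-T(f)\|_2$ over $\mathcal F$, and let $f^*$ minimize $\|f-y\|_1$. Let $M$ be the largest value of $|\langle g,u\rangle|$ over the unit vectors $u$ in the directions $T(f)-T(f^*)\neq0$, with $M=0$ if there are none. There are at most $e^k$ such directions, so $\mathbb EM^2\le Ck$. The choice of $\hat f$ gives
$$\Delta(\hat f)^2-\Delta(f^*)^2\le2\sqrt\Gamma\,\langle g,T(\hat f)-T(f^*)\rangle\le2\sqrt\Gamma M\big(\Delta(\hat f)+\Delta(f^*)\big).$$
Hence $\Delta(\hat f)\le\Delta(f^*)+2\sqrt\Gamma M$. By (10),
$$\|\hat f-y\|_1\le1+48\|f^*-y\|_1+24\Gamma M^2.$$
Taking expectations proves (a).

**Lower bound.** Let $c_0\le1$ be a small absolute constant. Put $a=c_0kL/(n\varepsilon^2)\le1/L$ if $\delta>0$, and $a=\sqrt{c_0k/(n\varepsilon^2)}\le1$ if $\delta=0$.

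Since $k\le n$, Fact 11 gives a class $\mathcal F\subset\{0,a\}^n$ of size $\lceil e^{k/8}\rceil$ with pairwise ℓ₁ distance at least $an/4$. In both cases every $f\in\mathcal F$ satisfies
$$\Psi_0(f)\le n\varepsilon^2(a^2+a/L)\le2c_0k.$$
The events $E_f=\{\|\hat f-f\|_1<an/8\}$ are disjoint. Theorem 6 with $\sigma=0$, $\mu=f$ and $t=-f$ gives
$$\frac1{|\mathcal F|}\sum_fP_f(E_f)\le\frac12+\frac{e^{C(1+2c_0k)}}{|\mathcal F|}\le\frac34,$$
provided $c_0$ is small and $k$ exceeds an absolute constant. Hence some $y\in\mathcal F$ has $\frac1n\mathbb E\|\hat f-y\|_1\ge a/32$, which proves (b). □
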